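# The True Privacy Metric of Word-by-Word Noise for Text Documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to privatise a bag-of-words is to add Laplace noise to each word embedding and release the results without their order. Fernandes, Dras and McIver bounded the privacy loss between two bags of $N$ words by $\epsilon N$ times their Earth Mover's distance. We ask what the loss actually is, and determine it for every pair of bags in $\mathbb R^n$ up to a factor depending only on $n$. It is the Earth Mover's distance between the word densities *after* the noise, plus an upper Riemann sum for their $L^1$ distance. The Earth Mover's bound is therefore tight for sparse documents, but can be too large by a factor of order $N$. For two documents sampled from one bounded, compactly supported density, the pure privacy loss has order $\sqrt N$, whereas that bound has order at least $N^{1-1/n}$. We also give a dimension-free estimate for arbitrary word mechanisms.

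## 1 Introduction

Fernandes, Dras and McIver [11] proposed to obfuscate a document by perturbing each of its words independently and publishing the resulting bag. They proved that this mechanism satisfies generalised differential privacy [8] for the Earth Mover's metric. Their proof pairs off the words of two documents and adds up the losses of the pairs. The bound would thus hold even against an adversary who knew which pair had produced each output word.

The real adversary does not know this. Hiding the order is known to help when a failure probability is allowed [10, 16]. For pure privacy, it is known not to improve the worst case over inputs differing in one item [3]. However, author obfuscation compares documents that may differ in almost every word, which leads to our question:

> Given two bags-of-words, what is the largest factor by which the word-by-word mechanism can change an adversary's odds between them? Is the Earth Mover's metric the right way to measure it?

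The logarithm $\Lambda(b,b')$ of that factor is a supremum of log-ratios of permanents. We describe it in two ways.

**Laplace noise:** $\Lambda$ is equivalent to an explicit norm of $b-b'$. The constants are independent of the length of the documents, of $\epsilon$, and of the size and diameter of the vocabulary.

**Arbitrary noise:** $\Lambda$ equals the loss under product tests, up to an error proportional to the Earth Mover's distance *without* the factor $N$.

In §2 we define the loss. In §3 we treat arbitrary word mechanisms, and in §4 we give the main theorem, on Laplace noise. In §5 we apply it to documents on a common topic. The longer proofs appear in full in the appendix.

We write $b+a$ for the union of bags, $rb$ for the union of $r$ copies of $b$, and $b(f):=\sum_i f(b_i)$. The Euclidean norm is $|\cdot|$. The constant $C$ may change from line to line. It is absolute in §3 and App. A.1; elsewhere it, and the constants in $O(\cdot)$, depend only on $n$.

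## 2 Documents, privacy loss and permanents

Let $(\mathcal X,d)$ be a pseudometric space of words. The bags $b,b'$ being compared always have the same size $N$.

**Definition 1 (Earth Mover's metric).** $E_d(b,b'):=\frac1N\min_\sigma\sum_i d(b_i,b'_{\sigma(i)})$, where $\sigma$ ranges over permutations. For Euclidean distance we write $E$.

A *word mechanism* $K$ has densities $k(x,y)>0$ on an output set $\mathcal Y$. It is *$\epsilon d$-private* if $k(x,y)\le e^{\epsilon d(x,x')}k(x',y)$ for all $x,x',y$. We assume that either $\mathcal Y$ is countable, or $K$ is the Laplace mechanism on $\mathbb R^n$, for which
$$k(x,y)=\mathit{Lap}^n_\epsilon(y-x)\ \propto\ e^{-\epsilon|x-y|}.$$
The mechanism $K^\star$ applies $K$ independently to the words of a bag and outputs a bag.

**Definition 2 (Privacy loss).** $\Lambda(b,b')$ is the least $\lambda$ such that $e^{-\lambda}K^\star(b')(Z)\le K^\star(b)(Z)\le e^{\lambda}K^\star(b')(Z)$ for all events $Z$.

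Thus $\Lambda$ is the smallest pseudometric for which $K^\star$ is private. Theorem 1 of [11] says that
$$\Lambda(b,b')\ \le\ \epsilon N E_d(b,b').\tag{1}$$

Listed in random order, the output has density $\operatorname{per}(b,c)/N!$ at $c\in\mathcal Y^N$, where $\operatorname{per}(b,c)$ is the permanent of $[k(b_i,c_j)]$. Hence
$$\Lambda(b,b')=\sup_c\left|\log\frac{\operatorname{per}(b,c)}{\operatorname{per}(b',c)}\right|.\tag{2}$$
Expanding the permanent along a block of rows gives
$$\Lambda(a+b,a'+b')\le\Lambda(a,a')+\Lambda(b,b').\tag{3}$$

**Definition 3 (Product loss).** For a nonzero measure $h\ge0$ on $\mathcal Y$, put $u_h(x):=\int k(x,y)\,dh(y)$. Taking the supremum over those $h$ for which $u_h$ is finite, define
$$\Phi(b,b'):=\sup_h|b(\log u_h)-b'(\log u_h)|.$$

**Lemma 1.** $\Phi\le\Lambda$.

*Proof.* Integrating $\operatorname{per}(b,c)$ against $h^{\otimes N}$ gives $N!\prod_i u_h(b_i)$. Now use (2). ∎

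## 3 Privacy loss for an arbitrary word mechanism

To reverse Lem. 1 we compare the permanent with its matrix-scaling approximation [18]. For a positive $m\times m$ matrix $A$, define
$$\delta(A):=\max_{i,i',j,j'}\log\frac{A_{ij}A_{i'j'}}{A_{ij'}A_{i'j}},\qquad \Psi(A):=\min_{v>0}\Big(\sum_i\log(Av)_i-\sum_j\log v_j\Big).$$
The error $\gamma(A):=\log\operatorname{per}A-\Psi(A)$ is unchanged by scaling rows or columns. It also depends only weakly on any one row.

**Lemma 2.** If $\delta(A),\delta(A')\le\delta$, then
$$|\gamma(A)-\gamma(A')|\le\frac{Ce^{3\delta}}m\sum_i\max_j\left|\log\frac{A_{ij}}{A'_{ij}}\right|.$$
The same holds with rows and columns exchanged.

The proof is in App. A.1.

**Theorem 1.** Let $K$ be $\epsilon d$-private on a set of words of diameter $D$. Then
$$\Phi(b,b')\ \le\ \Lambda(b,b')\ \le\ \Phi(b,b')+Ce^{6\epsilon D}\,\epsilon E_d(b,b').$$
In particular $\Lambda(rb,rb')/r\to\Phi(b,b')$ as $r\to\infty$.

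*Proof.* Order the bags by an optimal matching and fix $c$. Put $A:=[k(b_i,c_j)]$ and $A':=[k(b'_i,c_j)]$, so that $\delta(A),\delta(A')\le2\epsilon D$. Let $v$ attain $\Psi(A')$. Then
$$
\begin{array}{cll}
&\log\operatorname{per}A-\log\operatorname{per}A'\\
\le&\Psi(A)-\Psi(A')+Ce^{6\epsilon D}\epsilon E_d(b,b')&\text{“Lem. 2”}\\
\le&\sum_i\log\big((Av)_i/(A'v)_i\big)+Ce^{6\epsilon D}\epsilon E_d(b,b')&\text{“use }v\text{ in }\Psi(A)\text{”}\\
\le&\Phi(b,b')+Ce^{6\epsilon D}\epsilon E_d(b,b').&\text{“put mass }v_j\text{ at }c_j\text{”}
\end{array}
$$
Exchanging $b$ and $b'$ bounds the other direction. Repeating both bags $r$ times multiplies $\Phi$ by $r$ and does not increase $E_d$, which gives the limit. ∎

### 3.1 Application to finite vocabularies

Algorithm 2 of [11] rounds each noisy vector to a word. The next result covers it in every dimension.

**Corollary 1.** In Thm. 1 let $\mathcal Y$ be finite, and draw the $2N$ words of $b,b'$ independently from one distribution. Then
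$$\mathbb E\,\Lambda(b,b')\le Ce^{2\epsilon D}\sqrt{N\log(2|\mathcal Y|)}+C\epsilon De^{6\epsilon D}.$$

*Proof.* Fix a word $x_0$ and normalise $u_h(x_0)=1$. Then $u_h$ is a convex combination of the functions $k(\cdot,y)/k(x_0,y)$. Their values lie in $[e^{-\epsilon D},e^{\epsilon D}]$, where $\log$ is $e^{\epsilon D}$-Lipschitz. With independent random signs $\sigma_i$, symmetrisation and the contraction principle [17, Thm. 4.12] give
$$\mathbb E\,\Phi\le4e^{\epsilon D}\,\mathbb E\max_y\Big|\sum_i\sigma_i\Big(\frac{k(b_i,y)}{k(x_0,y)}-1\Big)\Big|\le4e^{2\epsilon D}\sqrt{2N\log(2|\mathcal Y|)}.$$
Now apply Thm. 1. ∎

## 4 The privacy metric for bags of vectors in $\mathbb R^n$

The error in Thm. 1 is additive and grows exponentially with the diameter. For Laplace noise we can remove both defects. Let
$$p_b(y):=\sum_i\mathit{Lap}^n_\epsilon(y-b_i)$$
be the expected density of output words.

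**Definition 4.** Let $Q$ range over the half-open cubes of the grid of side $1/\epsilon$. Define
$$\Theta(b,b'):=\epsilon\sup_{g\ 1\text{-Lipschitz}}\int g\,(p_b-p_{b'})\ +\ \sum_Q\operatorname{vol}(Q)\,\sup_Q|p_b-p_{b'}|.$$

The first term is $\epsilon$ times the cost of transporting $p_b$ to $p_{b'}$. The second charges each cube once, for its largest discrepancy, however many words it contains.

**Theorem 2 (True privacy metric).** For each $n$ there is a constant $C_n$ such that, for all $\epsilon>0$, all $N$, and all bags $b,b'$ of $N$ vectors in $\mathbb R^n$, the Laplace mechanism satisfies
$$C_n^{-1}\,\Theta(b,b')\ \le\ \Phi(b,b')\ \le\ \Lambda(b,b')\ \le\ C_n\,\Theta(b,b').$$

*Proof (Sketch).* App. A.2 contains the complete argument. The lower bound uses explicit product tests.

For the upper bound we match the words and group the pairs by cube. Within each group, Lem. 2 replaces the permanent by $\Psi$, at a price equal to the group's *average* displacement. A duality argument provides a matching for which these averages add up to $O(\Theta)$.

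Unlike the permanent, $\Psi$ makes sense for fractional bags, so we can move linearly from $b$ to $b'$. Along this path each group contributes through its own potential function. By exchanging output words around cycles of groups, we show that these potentials are almost restrictions of a single function $f$. That function is regular enough that $|b(f)-b'(f)|=O(\Theta)$. ∎

### 4.1 Properties of the privacy loss

**Corollary 2.** The Laplace mechanism has the following properties.

1. Common padding helps by at most a constant factor: $\Lambda(b,b')\le C\Lambda(b+a,b'+a)$ for every bag $a$.
2. If no grid cube contains more than $r$ words of $b$, then
$$\frac{\epsilon NE(b,b')}{Cr}\le\Lambda(b,b')\le\epsilon NE(b,b').$$
3. For every even $N$ there are distinct bags with $\Lambda(b,b')\le C\epsilon E(b,b')$.

*Proof.* Part 1 holds because $\Theta$ depends only on $b-b'$. Part 2 follows from (1), Lem. A5 and Thm. 2, passing to dimension $n+1$ by Lem. A1 if $n$ is even.

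For part 3, scaling and Lem. A1 let us take $\epsilon=n=1$. Put $s:=1/(2N)$. For $0\le i<N/2$, place $4is$ and $(4i+3)s$ in $b$, and place $(4i+1)s$ and $(4i+2)s$ in $b'$. Then $E(b,b')=s$. Also $b-b'=H''$, where $H$ is a sum of disjoint trapezoids of height $s$ supported in $[0,1]$. Hence
$$p_b-p_{b'}=\mathit{Lap}^1_1*H-H,$$
which is bounded in absolute value by $Cse^{-|y|}$. So $\Theta\le Cs$. ∎

## 5 Text Document Privacy

We model a topic as a distribution $\mu$ on word embeddings, and a document as a sample from it. The adversary knows both candidate documents, and the loss is still a worst case over all outputs.

**Corollary 3.** Let the support of $\mu$ have diameter $0<D<\infty$, and draw the $2N$ words independently from $\mu$. For the Laplace mechanism there is $c_\mu>0$ such that
$$c_\mu\,\epsilon\sqrt N\ \le\ \mathbb E\,\Lambda(b,b')\ \le\ C(1+\epsilon D)^{n/2+1}\sqrt N.$$

*Proof.* Translate so that $0$ lies in the support. Taking $h$ to be a point mass at $0$ gives $\Lambda\ge\epsilon\big|\sum_i(|b_i|-|b'_i|)\big|$. The lower bound follows from the central limit theorem.

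For the upper bound, scale to $\epsilon=1$. Let $y_Q$ be the centre of $Q$ and put $w_Q:=\int e^{-2|x-y_Q|}d\mu(x)$. On $Q$, both the size and the Lipschitz constant of $y\mapsto e^{-|x-y|}$ are at most $Ce^{-|x-y_Q|}$. Symmetrisation and Dudley's entropy bound [17, Ch. 11] therefore give
$$\mathbb E\sup_Q|p_b-p_{b'}|\le C\sqrt{Nw_Q}.$$
We may assume $g(0)=0$ in Def. 4, so
$$\mathbb E\,\Theta\le C\sqrt N\sum_Q(1+|y_Q|)\sqrt{w_Q}.$$
For the $O((1+D)^n)$ cubes with $|y_Q|\le2D$, use Cauchy–Schwarz and $\sum_Qw_Q\le C$. For the others, use $\sqrt{w_Q}\le e^{-|y_Q|/2}$. ∎

Compare this with (1). If $\mu$ has a bounded density, then with probability at least $1/2$ a given word of $b$ is at distance $\Omega_\mu(N^{-1/n})$ from all of $b'$. So the bound (1) has expected order at least $N^{1-1/n}$. For $n\ge3$ it overstates the loss by a power of $N$.

Our upper bounds survive rounding to words, and any later stylometric processing, since these are post-processing steps. The lower bound of Thm. 2 concerns the noisy vectors.

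The improvement requires long documents or strong noise. Taking $c=b$ in (2) shows, in every dimension, that
$$\Lambda(b,b')\ge\epsilon NE(b,b')-\log N!\,.$$
The experiments of [11] have $N\le420$ and $\epsilon\ge10$. At those parameters, whenever $E\ge1.2$, the loss before rounding is at least half of the bound (1).

## 6 Related Work

*Earth Mover's Privacy.* The closest work after [11] is by Imola, Roy Chowdhury and Chaudhuri [16]. On a bounded domain they reduce the factor $N$ in (1) to roughly $\sqrt N$, at the price of a positive failure probability, and they retain the Earth Mover's metric. That approximate guarantee is incomparable with ours. For pure privacy we know of no earlier improvement of (1), and of no two-sided description for arbitrary pairs of bags.

*Shuffling.* Amplification by shuffling is well understood for approximate privacy [10], and shufflers have been combined with metric privacy in [2]. Balcer and Cheu [3] rule out pure amplification for neighbouring inputs, using a special case of the tests in Lem. 1. Our gains come from cancellation among many changed words, so they are consistent with that result. Han and Niles-Weed [15] use permanents to compare a shuffled product distribution with its i.i.d. counterpart in $\chi^2$-divergence.

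*Permanents and Matrix Scaling.* Scaling approximates permanents to first order for bounded or low-rank matrices [1, 6]. The limit in Thm. 1 could also be deduced from [1]. McCullagh [19] gives a determinantal asymptotic formula for the remaining factor. We need instead the Lipschitz estimate of Lem. 2. Its proof combines a recursion in the style of correlation decay [4] with the contraction argument of Franklin and Lorenz [12]. These results do not directly cover Thm. 2, whose matrices have unbounded rank and unbounded entry ratios.

*Regularised Transport and Interpolation.* Smoothed and entropic transport costs are known to have $N^{-1/2}$ sampling rates [13, 14]; Cor. 3 shows the same effect in a worst-case privacy loss. Our construction of a potential from cycle inequalities follows Rockafellar [20]. The counting in Lem. A4 is that of well-separated pair decompositions [7], which Fefferman and Klartag [9] used for smooth interpolation.

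## 7 Conclusions

We have identified the privacy metric of word-by-word Laplace noise, up to a dimensional constant. Although its definition involves permanents and all possible outputs, it is governed by the expected density of output words.

The constant $C_n$ from our proof is too large for numerical accounting with 300-dimensional embeddings. Thm. 1 avoids the dimension but pays for the diameter. We do not know whether Laplace noise satisfies $\Lambda\le C\Phi$ with an absolute constant.

## References

1. N. Anari, M. Charikar, K. Shiragur, A. Sidford. The Bethe and Sinkhorn permanents of low rank matrices and implications for profile maximum likelihood. arXiv:2004.02425.
2. A. Athanasiou, K. Chatzikokolakis, C. Palamidessi. Enhancing metric privacy with a shuffler. PoPETs 2025(2), 650–679.
3. V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. arXiv:1911.06879.
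4. M. Bayati, D. Gamarnik, D. Katz, C. Nair, P. Tetali. Simple deterministic approximation algorithms for counting matchings. STOC 2007.
5. G. Birkhoff. Extensions of Jentzsch's theorem. Trans. AMS 85, 1957.
6. J. Bochi, G. Iommi, M. Ponce. The scaling mean and a law of large permanents. arXiv:1502.02997.
7. P. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J. ACM 42, 1995.
8. K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS 2013.
9. C. Fefferman, B. Klartag. Fitting a $C^m$-smooth function to data I. Ann. Math. 169, 2009.
10. V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. arXiv:2012.12803.
11. N. Fernandes, M. Dras, A. McIver. Generalised differential privacy for text document processing. arXiv:1811.10256.
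12. J. Franklin, J. Lorenz. On the scaling of multidimensional matrices. Linear Algebra Appl. 114/115, 1989.
13. A. Genevay, L. Chizat, F. Bach, M. Cuturi, G. Peyré. Sample complexity of Sinkhorn divergences. AISTATS 2019.
14. Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. IEEE Trans. Inf. Theory 66, 2020.
15. Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
16. J. Imola, A. Roy Chowdhury, K. Chaudhuri. Metric differential privacy at the user-level via the earth mover's distance. arXiv:2405.02665.
17. M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.
18. N. Linial, A. Samorodnitsky, A. Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. STOC 1998.
19. P. McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.
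20. R. T. Rockafellar. Characterization of the subdifferentials of convex functions. Pacific J. Math. 17, 1966.
21. R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. Amer. Math. Monthly 74, 1967.

## Appendix A

### A.1 Proofs Omitted from §3

For a positive vector or function $w$, put $\operatorname{osc}(w):=\sup\log w-\inf\log w$. Ratios are taken pointwise. We use two classical results.

**Theorem A1 (Birkhoff [5]).** Let $A$ be a positive, possibly rectangular, matrix with $\delta(A)\le\delta$. Put $\theta:=\tanh(\delta/4)$. Then $\operatorname{osc}(Av/Aw)\le\theta\operatorname{osc}(v/w)$ for all positive $v,w$.

**Theorem A2 (Sinkhorn [21]).** The rows and columns of a positive matrix can be scaled to have any prescribed positive sums with equal totals. The scaling vectors are unique up to reciprocal scalar factors.

The objective defining $\Psi(A)$ is convex in $\log v$. It is stationary exactly when $P_{ij}:=A_{ij}v_j/(Av)_i$ is doubly stochastic. So the minimiser exists and is unique up to scale, and $\partial\Psi/\partial\log A_{ij}=P_{ij}$. Note also that $1/(1-\theta)\le e^{\delta/2}$.

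**Proof of Lem. 2.** Let $M_{ij}$ be the permanent of $A$ with row $i$ and column $j$ deleted.

*Step 1: $M$ is nearly of rank one.* Let $\eta_m$ be the supremum of $\delta(M)$ over positive $m\times m$ matrices with $\delta(A)\le\delta$. Then $\eta_1=0$ and $\eta_2\le\delta$. We claim that for $m\ge3$,
$$\eta_m\le\theta\,\eta_{m-2}+\frac{2e^\delta}{m-2}.\tag{4}$$

Fix $i\ne i'$ and $j\ne j'$. Let $T_{jl}$ be the permanent with rows $i,i'$ and columns $j,l$ deleted, so that
$$M_{ij}=\sum_{l\ne j}A_{i'l}T_{jl}.$$
Composing permutations with a transposition shows that any two terms of this sum are within a factor $e^\delta$. Restricting the sum to $l\notin\{j,j'\}$ therefore lowers its logarithm by at most $e^\delta/(m-2)$. Restrict the sums for $M_{ij'},M_{i'j},M_{i'j'}$ likewise. Thm. A1 then gives
$$\log\frac{M_{ij}M_{i'j'}}{M_{ij'}M_{i'j}}\le\theta\operatorname{osc}_{l\notin\{j,j'\}}(T_{jl}/T_{j'l})+\frac{2e^\delta}{m-2}.$$

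For distinct $l,l'\notin\{j,j'\}$, delete rows $i,i'$ and columns $l,l'$ from $A$, and let $M'$ be the matrix of permanental minors of the result. Then
$$T_{jl}=\sum_rA_{rl'}M'_{rj},\qquad T_{jl'}=\sum_rA_{rl}M'_{rj},$$
and the same holds for $j'$. Thus $T_{jl}/T_{j'l}$ and $T_{jl'}/T_{j'l'}$ are both weighted averages of the ratios $M'_{rj}/M'_{rj'}$. Their logarithms differ by at most $\eta_{m-2}$, which proves (4).

Iterate (4), using $m/(m-2-2r)\le2r+3$ whenever the denominator is positive. This gives
$$\eta:=\eta_m\le\frac{Ce^\delta}{(1-\theta)^2m}\le\frac{Ce^{2\delta}}m.$$

*Step 2: comparing marginals.* The matrix $\Pi_{ij}:=A_{ij}M_{ij}/\operatorname{per}A$ is doubly stochastic. By Step 1 it has the form $\alpha_iA_{ij}\beta_je^{\xi_{ij}}$ with $|\xi_{ij}|\le\eta$. Write $P_{ij}=a_iA_{ij}v_j$. The row and column sums, with Thm. A1, give
$$\operatorname{osc}(\alpha/a)\le\theta\operatorname{osc}(\beta/v)+2\eta,\qquad\operatorname{osc}(\beta/v)\le\theta\operatorname{osc}(\alpha/a)+2\eta.$$
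Hence $\operatorname{osc}(\Pi/P)\le6\eta/(1-\theta)$. The two matrices have equal totals, so the same bound holds for $|\log(\Pi_{ij}/P_{ij})|$. Since $|s-s'|\le(s+s')|\log(s/s')|$, every row and column of $\Pi-P$ has $\ell_1$ norm at most $Ce^{3\delta}/m$.

*Step 3: integration.* We have $\partial\gamma/\partial\log A_{ij}=\Pi_{ij}-P_{ij}$. Integrate along the path $[A_{ij}^{1-t}(A'_{ij})^t]$, on which $\delta(\cdot)\le\delta$. ∎

### A.2 Proofs Omitted from §4

Scale so that $\epsilon=1$. Normalising constants cancel in $\Lambda$ and $\Phi$, so we use the kernel $k(x):=e^{-|x|}$. Put $k_s(x):=e^{-\sqrt{|x|^2+s^2}}$ and $p:=p_b-p_{b'}$. Write $\Theta=\Theta_1+\Theta_2$ for the two terms of Def. 4.

**Lemma A1.** The Fourier transform of $\mathit{Lap}^n_1$ is $(1+|\xi|^2)^{-(n+1)/2}$, and $k_s=k*\omega_s$ for a finite measure $\omega_s\ge0$. Embedding $\mathbb R^n$ in $\mathbb R^{n+1}$ changes neither $\Lambda$ nor $\Phi$.

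*Proof.* The identity $e^{-r}=\int_0^\infty(\pi t)^{-1/2}e^{-t-r^2/(4t)}dt$ and the substitution $w=t(1+|\xi|^2)$ give
$$\hat k_s(\xi)=C(1+|\xi|^2)^{-(n+1)/2}\int_0^\infty w^{(n-1)/2}e^{-w-s^2/(4w)}e^{-s^2|\xi|^2/(4w)}\,dw.$$
The integral is constant for $s=0$, and otherwise is the transform of a positive mixture of Gaussians. This proves the first two claims.

On inputs from $\mathbb R^n$, each column of the $(n+1)$-dimensional kernel is therefore a positive mixture of $n$-dimensional columns. Conversely, every $n$-dimensional column occurs at $s=0$. The last claim follows from Def. 3 and the multilinearity of the permanent in (2). ∎

**Until the final paragraph, $n$ is odd.** Put $q:=(n+1)/2$ and $\mathsf L:=(1-\Delta)^q$, where $\Delta$ is the Laplace operator. By Lem. A1, convolution with $\mathit{Lap}^n_1$ inverts $\mathsf L$.

Put $R:=2\sqrt n$. Fix a smooth partition of unity $(\zeta_z)_{z\in\mathbb Z^n}$ consisting of translates of one nonnegative function, with $\zeta_z$ supported in the ball $U_z$ of diameter $R$ centred at $z$.

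**Definition A1.** A function $f$ is *$M$-tame* if it is $M$-Lipschitz, and the distributions $\partial^\alpha f$ for $1\le|\alpha|\le n$ and $\Delta^qf$ are measures of total variation at most $M$ on every open unit ball. Put
$$\|b-b'\|_*:=\sup\{b(f)-b'(f): f\text{ is }1\text{-tame}\}.$$

**Lemma A2.**

1. $\|b-b'\|_*\le C\Theta(b,b')$.
2. If $F$ is 1-Lipschitz, each $f_z$ is $O(1)$-tame, and $|f_z-F|=O(1)$ on $U_z$, then $\sum_z\zeta_zf_z$ is $O(1)$-tame.
3. Let $u=\sum_jh_jk(\cdot-y_j)$ be a finite sum with $h_j>0$, and let $\eta$ be smooth on $(0,\infty)$. Suppose that $u$ and $\eta^{(r)}\circ u$, for $1\le r\le n+1$, are $O(1)$ on a unit ball $B$. Then $\eta\circ u$ satisfies the bounds of Def. A1 on $B$ with $M=O(1)$. In particular $\log u$ is always $O(1)$-tame.

*Proof.* (1) We have $b(f)-b'(f)=\int p\,d(\mathsf Lf)$. The term $f$ of $\mathsf Lf$ contributes at most $\Theta_1$. The other terms have bounded variation on each grid cube, so they contribute at most $C\Theta_2$.

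(2) On a unit ball centred at $x$, subtract $F(x)$ and apply Leibniz's rule to the $O(1)$ terms $\zeta_z(f_z-F(x))$. The only term with more than $n$ derivatives on $f_z$ is $\zeta_z\Delta^qf_z$.

(3) Replace $k$ by $k_s$ to obtain smooth functions $u_s\le u$ converging uniformly to $u$ as $s\to0$. It suffices to prove bounds uniform in small $s$. For $1\le|\alpha|\le n$, direct differentiation gives on $B$
$$|\partial^\alpha u_s(x)|\le C\sum_jw_j\big(1+|x-y_j|^{1-|\alpha|}\big),\qquad w_j:=h_j\sup_Bk(\cdot-y_j),$$
where $\sum_jw_j=O(1)$.

The chain rule expresses the required derivatives through products $\eta^{(r)}(u_s)\prod_{l\le r}\partial^{\alpha_l}u_s$. Apart from the term $\eta'(u_s)\Delta^qu_s$, these have $\sum_l(|\alpha_l|-1)\le n-1$. Expand such a product and bound all its singular factors using the nearest of their centres. Its integral over $B$ is then $O(1)$, because $|x|^{1-n}$ is locally integrable.

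For the remaining term, Lem. A1 gives $\mathsf Lu_s\ge0$. With a smooth cutoff $\chi\ge1_B$ supported in the doubled ball,
$$\int_B|\mathsf Lu_s|\le\int\chi\,\mathsf Lu_s=\int u_s\,\mathsf L\chi=O(1).$$
Also $\Delta^qu_s$ differs from $\pm\mathsf Lu_s$ by lower-order terms already bounded. The Lipschitz bound follows from $|\nabla u|\le u$. For $\log u$, normalise $u$ to equal $1$ at the centre of $B$. ∎

**Lemma A3 (Lower bound).** $\Theta\le C\Phi$.

*Proof.* Suppose that $F$ is smooth, with derivatives of orders $1$ to $n+1$ of size $O(1)$. For a small constant $t>0$ we have $\mathsf Le^{tF}=e^{tF}(1+O(t))>0$. Hence $e^{tF}=\mathit{Lap}^n_1*\mathsf Le^{tF}$ has the form $u_h$; the inversion is valid because $e^{tF}$ grows more slowly than $e^{|x|/2}$. Therefore
$$|b(F)-b'(F)|\le C\Phi.\tag{5}$$

Given a 1-Lipschitz $g$, mollify it at unit scale to obtain $\tilde g$ with $|g-\tilde g|\le1$. Apply (5) to $F=\mathit{Lap}^n_1*\tilde g$. Since $\int|p|\le\Theta_2$, we get
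$$\Theta_1\le C\Phi+\Theta_2.\tag{6}$$

Next choose finitely many points $y_Q$, in distinct cubes, such that the values $p(y_Q)$ have one sign and $\sum|p(y_Q)|\ge\Theta_2/3$. Put $u:=\sum k(\cdot-y_Q)$. Then $u=O(1)$ and $\Theta_2\le C|b(u)-b'(u)|$. For $0<t\le1$, write
$$u=t^{-1}\log(1+tu)+t\,\eta_t(u),\qquad\eta_t(r):=\frac{tr-\log(1+tr)}{t^2}.$$
The function $1+tu$ has the form $u_h$. Since $\eta_t'(r)=r/(1+tr)$, Lem. A2(3) shows that $\eta_t\circ u$ is $O(1)$-tame, uniformly in $t$. Lem. A2(1) and (6) give
$$\Theta_2\le C\Phi/t+Ct(\Phi+\Theta_2).$$
Choose $t$ small and absorb the finite quantity $\Theta_2$ on the left. Together with (6), this proves the lemma. ∎

The next two lemmas construct the matching.

**Lemma A4.** Let $g\ge0$ be 1-Lipschitz on $\mathbb R^n$, and let $X$ be a set of $m\ge1$ points. There is an $O(m)$-tame $w$ with $0\le w\le g$ everywhere and $w=g$ on $X$.

*Proof.* Fix a smooth $\beta$ on $\mathbb R$ with $\beta(0)=1$ and $0\le\beta(t)\le(1-t)_+$ for $t\ge0$. For $x\in X$ put
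$$\tau_x(y):=g(x)\,\beta\big(|y-x|/g(x)\big),$$
with $\tau_x:=0$ if $g(x)=0$. Then $0\le\tau_x\le g$ and $\tau_x(x)=g(x)$. Also $|\partial^\alpha\tau_x(y)|\le C|y-x|^{1-|\alpha|}$ for $1\le|\alpha|\le n$. The total variation of $\Delta^q\tau_x$ is $O(1)$: it is scale invariant, and Lem. A2(3) applies to the compactly supported function $\beta(-\log k)$. So $\tau_x$ is $O(1)$-tame.

Call $\vartheta\cdot(\tau_x-\tau_{x'})$ a *patch* if, for some $r>0$, the smooth function $\vartheta$ is supported within $O(r)$ of both $x$ and $x'$, and $|\partial^\alpha\vartheta|=O(r^{-|\alpha|})$ for $|\alpha|\le n+1$. On this support $|\tau_x-\tau_{x'}|=O(r)$. By Leibniz's rule, the derivatives of a patch of order $1\le j\le n$ are $O(|y-x|^{1-j}+|y-x'|^{1-j})$. Applying $\Delta^q$ gives $\vartheta\Delta^q(\tau_x-\tau_{x'})$, plus terms of size
$$O\big(r^{-1}(|y-x|^{1-n}+|y-x'|^{1-n})\big)$$
on a ball of radius $O(r)$. Thus every patch is $O(1)$-tame.

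Choose nested maximal $2^{-l}$-separated subsets $X_l\subseteq X$, with $X_l=\{x_0\}$ for $l\le l_0$. Choose $l_1>l_0$ so that the points of $X$ are more than $4\cdot2^{-l_1}$ apart. Let $\chi_{l,x}$ be a rescaled smooth cutoff with values in $[0,1]$, equal to $1$ within $3\cdot2^{-l}$ of $x$ and to $0$ beyond $4\cdot2^{-l}$.

Start with $w:=\tau_{x_0}$. For $l=l_0+1,\dots,l_1$, and each $x\in X_l$ in turn, update
$$w\leftarrow w+\chi_{l,x}(\tau_x-w).$$
Each update preserves $0\le w\le g$, and the last level makes $w=g$ on $X$.

The support of $\chi_{l,x}$ lies in $\{\chi_{l-1,x^-}=1\}$ for some $x^-\in X_{l-1}$. There $w$ was set to $\tau_{x^-}$ at level $l-1$, and it has since undergone $O(1)$ updates, with centres within $12\cdot2^{-l}$ of $x$. So on this support $w=\sum_{x'}\vartheta_{x'}\tau_{x'}$, where the $\vartheta_{x'}$ sum to $1$ and are polynomials in $O(1)$ cutoffs of levels $l-1$ and $l$. The update therefore adds at most one patch for each $x'\in X_l\setminus\{x\}$ within $12\cdot2^{-l}$ of $x$.

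In such a triple $(l,x,x')$, the two points cannot both belong to $X_{l-4}$. Charge the triple to one that first appears at a level between $l-3$ and $l$. By separation each point is charged $O(1)$ times. Hence there are $O(m)$ patches. ∎

**Lemma A5.** Let $m_i$ be the number of words of $b$ in the grid cube containing $b_i$, and put
$$\kappa_i(y):=\frac{\min(|b_i-y|,R)}{m_i}+(|b_i-y|-R)_+.$$
Then $b'$ can be ordered so that $\sum_i\kappa_i(b'_i)\le C\Theta(b,b')$.

*Proof.* By duality for the assignment problem, the least cost equals $\sum_i\phi_i-b'(\psi)$ for some numbers $\phi_i$, where $\psi:=\max_i(\phi_i-\kappa_i)$. The function $\psi$ is 1-Lipschitz. By Lem. A2(1), it suffices to find an $O(1)$-tame $f\le\psi$ with $f(b_i)\ge\phi_i$ for all $i$.

Fix $z$. List the $O(1)$ cubes containing words of $b$ that lie in $U_z$ as $Q_1,Q_2,\dots$, in decreasing order of their total word counts $m^{(1)}\ge m^{(2)}\ge\cdots$. Define
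$$\psi_0:=\inf_{U_z}\psi,\qquad\psi_l:=\max\Big(\psi_{l-1},\ \max_{b_i\in Q_l\cap U_z}\big(\phi_i-|b_i-\cdot|/m^{(l)}\big)\Big).$$
Each $\psi_l$ is at most $\psi$ on $U_z$. The difference $\psi_l-\psi_{l-1}$ is nonnegative and $2/m^{(l)}$-Lipschitz. The cubes $Q_l,Q_{l+1},\dots$ contain $O(m^{(l)})$ words of $b$. So Lem. A4 gives an $O(1)$-tame $w_l$ with $0\le w_l\le\psi_l-\psi_{l-1}$, attaining the upper bound at all those words.

Put $f_z:=\psi_0+\sum_lw_l$. On $U_z$ we have $\psi-R\le f_z\le\psi$. For $b_i\in Q_l\cap U_z$ we have $f_z(b_i)\ge\psi_l(b_i)\ge\phi_i$. By Lem. A2(2), $f:=\sum_z\zeta_zf_z$ is as required. ∎

We now come to the central step.

**Lemma A6.** Partition the pairs $(b_i,b'_i)$ into groups $G$ of sizes $m_G\ge1$. Suppose that all the words of each group lie in a ball $B^\circ_G$ of radius $3R$. Then
$$\Lambda(b,b')\le C\|b-b'\|_*+C\sum_G\frac1{m_G}\sum_{i\in G}|b_i-b'_i|.\tag{7}$$

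*Proof.* Fix an output $c$. Let $B_G$ be the ball of radius $4R$ concentric with $B^\circ_G$, and let $b_G,b'_G$ be the sub-bags belonging to $G$.

*Step 1: interpolation.* For $t\in[0,1]$, let $\mu$ be the measure $(1-t)b_G+tb'_G$. For a set $S$ of $m_G$ output indices, put
$$\Psi_t(S):=\min_{v>0}\Big(\int\log\sum_{j\in S}k(x-c_j)v_j\,d\mu(x)-\sum_{j\in S}\log v_j\Big).$$
By Thm. A2 the minimiser is unique up to scale. Fix one, and write $u_S:=\sum_{j\in S}v_jk(\cdot-c_j)$. Stationarity says that $v_j=v_S(c_j)$, where
$$\frac1{v_S(y)}:=\int\frac{k(x-y)}{u_S(x)}\,d\mu(x).$$

Let $\gamma_0(S)$ and $\gamma_1(S)$ be the values of $\gamma$ for the kernel matrices of $(b_G,c_S)$ and $(b'_G,c_S)$. Define
$$W_G(S):=e^{\Psi_t(S)+(1-t)\gamma_0(S)+t\gamma_1(S)},\qquad Z_t:=\sum_{\mathbf S}\prod_GW_G(S_G).$$
Here $\mathbf S=(S_G)$ ranges over partitions of the output indices with $|S_G|=m_G$. Expansion along blocks of rows gives $Z_0=\operatorname{per}(b,c)$ and $Z_1=\operatorname{per}(b',c)$.

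Fix $t\in(0,1)$. Give $\mathbf S$ the law $\mathbb P(\mathbf S):=\prod_GW_G(S_G)/Z_t$, and put $f_G:=\mathbb E\log u_{S_G}$. Each $f_G$ is 1-Lipschitz and $O(1)$-tame. Differentiating the minima gives
$$\frac d{dt}\log Z_t=\sum_G\big(b'_G(f_G)-b_G(f_G)\big)+\sum_G\mathbb E\,(\gamma_1-\gamma_0)(S_G).\tag{8}$$
By Lem. 2, the second sum is bounded in absolute value by the last term of (7). It remains to bound the first.

*Step 2: replacing one output.* Fix $G$ and write $m=m_G$. Define a probability distribution on $S$ by
$$\pi_S(j\mid x):=k(x-c_j)v_S(c_j)/u_S(x).$$
Let $S'$ arise from $S$ by replacing $j\in S$ with $j'\notin S$. We claim that for $x,x'\in B_G$,
$$\frac{W_G(S')\,\pi_{S'}(j'\mid x')}{W_G(S)\,\pi_S(j\mid x)}=\frac{k(x'-c_{j'})}{k(x-c_j)}\cdot\frac{u_S(x)}{u_S(x')}\cdot e^{O(1/m)}.\tag{9}$$

For any $y$, the function $a_y:=k(\cdot-y)v_S(y)/u_S$ has $\mu$-integral $1$ and a 2-Lipschitz logarithm. It therefore lies between $1/(Cm)$ and $C/m$ on $B_G$. Also $a_{c_j}\le1$.

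Consider the map
$$Tu:=\sum_{l\in S'}\frac{k(\cdot-c_l)}{\int k(x-c_l)\,u(x)^{-1}\,d\mu(x)}.$$
It fixes $u_{S'}$, and on $B_G$ we have $Tu_S/u_S=1-a_{c_j}+a_{c_{j'}}=e^{O(1/m)}$. By Thm. A1, $T$ contracts the oscillation of ratios on $B_G$ by a factor less than $1$ that depends only on $n$. Hence $\operatorname{osc}_{B_G}(u_{S'}/u_S)=O(1/m)$. After rescaling $u_{S'}$, which does not affect (9),
$$u_{S'}=u_Se^{O(1/m)}\text{ on }B_G,\qquad v_{S'}=v_Se^{O(1/m)}\text{ everywhere.}\tag{10}$$

Use $v_S$ as a candidate in the minimum for $S'$, noting that
$$\int\log(1-a_{c_j}+a_{c_{j'}})\,d\mu\le\int(a_{c_{j'}}-a_{c_j})\,d\mu=0.$$
Together with the symmetric argument, this gives
$$\log\frac{v_{S'}(c_j)}{v_{S'}(c_{j'})}\le\Psi_t(S')-\Psi_t(S)\le\log\frac{v_S(c_j)}{v_S(c_{j'})}.$$
Finally, after rescaling, the old and new columns agree within a bounded factor on $B_G$. By the column form of Lem. 2, both $\gamma_0$ and $\gamma_1$ change by $O(1/m)$. These estimates and (10) prove (9).

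*Step 3: exchanging outputs around a cycle.* Take distinct groups $G_1,\dots,G_r$ with $r\ge2$, and points $x_a,x'_a\in B_{G_a}$. Indices are read modulo $r$. Given $\mathbf S$ and elements $j_a\in S_{G_a}$, form $\mathbf S'$ by replacing $j_a$ with $j_{a+1}$ in each $S_{G_a}$. This operation is invertible, so
$$\mathbb P(\mathbf S)\prod_a\pi_{S_{G_a}}(j_a\mid x_a)\qquad\text{and}\qquad\mathbb P(\mathbf S')\prod_a\pi_{S'_{G_a}}(j_{a+1}\mid x'_a)\tag{11}$$
are both probability distributions on the tuples $(\mathbf S,j_1,\dots,j_r)$. By (9), the second divided by the first is
$$\prod_a\frac{k(x'_a-c_{j_{a+1}})}{k(x_{a+1}-c_{j_{a+1}})}\cdot\frac{u_{S_{G_a}}(x_a)}{u_{S_{G_a}}(x'_a)}\cdot e^{O(1/m_{G_a})}.$$
By Jensen's inequality, its logarithm has nonpositive mean under the first law. Since $\log k$ is 1-Lipschitz, there is a constant $C_0$, depending only on $n$, such that
$$\sum_a\Big(f_{G_a}(x'_a)-f_{G_a}(x_a)+\frac{C_0}{m_{G_a}}+|x'_a-x_{a+1}|\Big)\ge0.\tag{12}$$
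This also holds for $r=1$, because $f_G$ is 1-Lipschitz.

*Step 4: the potentials agree.* Form a directed graph on $\mathbb R^n$. Every pair $x,x'$ has an edge of weight $|x-x'|$. For each $G$, every pair in $B_G$ also has a *$G$-edge* $x\to x'$ of weight $f_G(x')-f_G(x)+C_0/m_G$.

No closed walk has negative weight. Indeed, if a walk has two $G$-edges for the same $G$, exchanging their heads splits it into two closed walks with the same total weight. After repeating this and merging consecutive ordinary edges, (12) applies.

The infimum $F(x)$ of the weights of walks from $0$ to $x$ is therefore finite. It is 1-Lipschitz, and $F-f_G$ varies by at most $C_0/m_G$ on $B_G$. Adding a constant to each $f_G$, which does not change (8), we obtain
$$|f_G-F|\le C_0/m_G\quad\text{on }B_G.\tag{13}$$

We also need to compare gradients. Use (11) for two groups $G,G'$, with all four points equal to some $x\in B_G\cap B_{G'}$. The two laws have ratio $e^{O(1/m)}$, where $m:=\min(m_G,m_{G'})$. Their marginals for $j_1$ are $\mathbb E\pi_{S_G}(\cdot\mid x)$ and $\mathbb E\pi_{S_{G'}}(\cdot\mid x)$, so these differ by $O(1/m)$ in $\ell_1$. Away from the output points,
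$$\nabla f_G(x)=\sum_j\mathbb E\,\pi_{S_G}(j\mid x)\,\frac{c_j-x}{|c_j-x|},$$
where $\pi_S(j\mid x):=0$ for $j\notin S$. Together with (13), this gives almost everywhere on $B_G\cap B_{G'}$
$$|f_G-f_{G'}|+|\nabla(f_G-f_{G'})|\le\frac C{\min(m_G,m_{G'})}.\tag{14}$$

*Step 5: gluing.* For each $z$, let $G(z)$ be a largest group whose ball $B^\circ_G$ meets $U_z$, and put $f_z:=f_{G(z)}$. Then $U_z\subseteq B_{G(z)}$. If there is no such group, let $f_z$ be the constant $F(z)$. By (13) and Lem. A2(2), $f:=\sum_z\zeta_zf_z$ is $O(1)$-tame.

Whenever $U_z$ meets $B^\circ_G$, we have $m_{G(z)}\ge m_G$. So (14) shows that $f-f_G$ is $C/m_G$-Lipschitz on $B^\circ_G$. The first sum in (8) therefore equals
$$b'(f)-b(f)+O\Big(\sum_G\frac1{m_G}\sum_{i\in G}|b_i-b'_i|\Big).$$
Integrating (8) over $t$ and taking the supremum over $c$ proves (7). ∎

**Proof of Thm. 2.** For odd $n$, Lems. 1 and A3 leave only the upper bound. Order $b'$ by Lem. A5. Call a pair *long* if $|b_i-b'_i|>2R$, and *short* otherwise. A long pair has $|b_i-b'_i|\le2\kappa_i(b'_i)$, so the long pairs have total length $O(\Theta)$.

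Let $a,a'$ be the sub-bags formed by the short pairs. By (1), (3) and Lem. A2(1),
$$\Lambda(b,b')\le\Lambda(a,a')+C\Theta(b,b'),\qquad\|a-a'\|_*\le C\Theta(b,b').$$
Group the short pairs by the cube containing $b_i$. Each group fits in a ball of radius $3R$. There are two cases.

- If no long pair starts in the cube, then $m_G=m_i$ for $i\in G$. The group's average displacement is at most $\sum_{i\in G}\kappa_i(b'_i)$.
- If a long pair $i$ starts in the cube, the group's average displacement is at most $2R\le2\kappa_i(b'_i)$.

The average displacements thus sum to $O(\Theta)$. Lem. A6 gives $\Lambda(a,a')\le C\Theta(b,b')$, as required.

Finally let $n$ be even, and mark with $+$ the quantities computed in $\mathbb R^{n+1}$. By Lem. A1 we have $\Lambda^+=\Lambda$, $\Phi^+=\Phi$, and $p^+(\cdot,s)=\rho\,p*\omega_s$ for a dimensional constant $\rho>0$. The measure $\rho\,\omega_s(dy)\,ds$ has total mass $1$, so $\Theta_1^+\le\Theta_1$. For a unit cube $Q$ centred at $y$, positivity gives
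$$\omega_s(Q)\le C(k*\omega_s)(y)=Ce^{-\sqrt{|y|^2+s^2}}.$$
Summing over cubes gives $\Theta_2^+\le C\Theta_2$, and hence $\Lambda\le C\Theta^+\le C\Theta$. In the other direction, taking $s=0$ gives $\Theta_2\le C\Theta_2^+\le C\Phi$. Inequality (6) also holds in dimension $n$: extend its test function $F$ to be constant in the new coordinate, and apply (5) in $\mathbb R^{n+1}$. Thus $\Theta\le C\Phi$. ∎
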